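# Universality of RandomBoost and the Smallest Universal Threshold Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** RandomBoost replaces the coefficient matrix of a multi-class ensemble by $n$ learned weights and a set of fixed Gaussian projections. We ask how many boosting rounds it needs before it can express, exactly, every $k$-class ensemble of $N$ weak learners. With $D=(k-1)N$, the answer is a sharp threshold at $\frac12D(D-n)+o(D^2)$ rounds, for all $1\le n\le D$ and $\log k=o(N)$. When $k+n=o(N/\log^2N)$, no choice of projections, random or designed, does better to first order. As a consequence, the smallest threshold function from which all threshold functions of $N$ variables can be obtained by substitution has $(\frac12+o(1))N^2$ variables. The classical bounds on this number are of order $N^2/\log N$ and $N^2\log N$.

## I. Introduction

A multi-class ensemble scores each class by a linear combination of weak learners and predicts the class with the highest score. Direct methods such as MultiBoost [2] learn one coefficient for every class and every weak learner. Paisitkriangkrai, Shen, Shi and van den Hengel [1] proposed to learn far fewer. Their algorithm RBoost$^{\rm proj}$, called RandomBoost here, first draws matrices $P^{(1)},\dots,P^{(k)}\in\mathbb R^{n\times T}$ with independent $\mathcal N(0,1/n)$ entries. It then selects weak learners $\tilde h_1,\dots,\tilde h_T$, one per round, and a single nonnegative vector $w\in\mathbb R^n$. The prediction is
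$$F(x)=\arg\max_r\; w^\top P^{(r)}\big[\tilde h_1(x),\dots,\tilde h_T(x)\big]^\top. \tag{1}$$

The analysis in [1] fixes the weak learners before the projections are drawn. The coefficient matrix is then confined to a random $n$-dimensional subspace. The algorithm works in the opposite order. It selects weak learners after seeing the projections, and it may select the same one many times, each time with a new random column. Extra rounds might therefore compensate for the missing weights. We ask whether they can do so completely, and at what rate.

The contributions are the following.

- We prove that $\frac12D(D-n)+o(D^2)$ rounds suffice for one draw of the projections to reproduce all ensembles of $N$ weak learners exactly, with no margin assumption. This includes $n=1$, where no coefficient is learned at all.
- We prove a matching lower bound, which holds for decision stumps. To first order, each learned weight is thus worth $D/2$ rounds.
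- For $k+n=o(N/\log^2N)$, we prove the same lower bound for *every* choice of projections. It exceeds the counting bound by an unbounded factor.
- We deduce the asymptotic size of the smallest universal threshold function.

## II. Related work

Earlier work falls into four groups.

*Random projections and frozen weights.* Margin preservation under Gaussian projection is studied in [1], [3]. Those results concern one classifier that has a margin and is fixed in advance. Hoffer et al. [4] train networks whose output layer is frozen. Pensia et al. [5] approximate a network by pruning a random one, using Lueker's theorem on random subset sums [6]. The idea of simulating a coefficient by a sum of random ones comes from this line of work.

*Random partitioning.* The second moment method is standard for signed sums of random numbers [7] and Gaussian vectors [8]. Lemma 1 is a variant of it. Becchetti et al. [9] approximate all targets in $d$ dimensions by subset sums, with a polynomial loss against the volume bound. Partitions into several bins are studied in [10]. We need a growing number of bins, all targets at once, and the leading constant. To pass from one target to all targets, we adapt the idea of covering a group by repeated random translation [11].

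*Large weights.* Integer weights of size $N^{(1/2+o(1))N}$ suffice for every threshold function of $N$ variables [12]. Håstad [13] and Alon and Vũ [14] showed that this size is necessary. Functions defined by linear equations are treated in [15]. We use the determinant argument of [12] and the ill-conditioned matrices of [14].

*Universal threshold functions.* Writing the weights in binary gives a threshold function of $O(N^2\log N)$ variables from which every threshold function of $N$ variables can be obtained. Such functions are a standard tool in circuit and communication complexity [16], [17]. There are $2^{(1+o(1))N^2}$ threshold functions [18], so counting substitutions shows that $(1-o(1))N^2/\log_2N$ variables are needed. We know of no better published bound on either side. Corollary 1 improves both, and the new bounds meet.

**Notation.** Put $q=k-1\ge1$ and $D=qN$. Limits are taken as $N\to\infty$, and $k,n,T$ may depend on $N$. "W.h.p." means with probability $1-o(1)$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Row $r$ of a matrix $W$ is $W_r$. Only differences of scores matter, so we normalize coefficient matrices by $W_k=0$ and regard them as elements of $\mathbb R^{q\times N}=\mathbb R^D$.

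## III. Our approach

An *ensemble* of weak learners $h_1,\dots,h_N:\mathcal X\to\{\pm1\}$ is a classifier
$$f(x)=\arg\max_r\langle W_r,H(x)\rangle,\qquad H=(h_1,\dots,h_N).$$
Here and in (1) the maximizer is required to be unique at every $x$. Class biases, and ties broken in a fixed order, can be handled by adding a constant weak learner.

**Definition 1 (Universality).** Matrices $P^{(1)},\dots,P^{(k)}\in\mathbb R^{n\times T}$ are *universal* if every ensemble of $N$ weak learners equals a classifier (1) with $w\ge0$ and all $\tilde h_t\in\{\pm h_1,\dots,\pm h_N\}$.

They are *stump-universal* if every ensemble of the coordinates $x_1,\dots,x_N$ on $\{\pm1\}^N$ equals a classifier (1) under the following weaker requirements. Each $\tilde h_t$ may be any decision stump, that is, $\pm x_j$ or $\pm1$. The vector $w\in\mathbb R^n$ is unrestricted, and arbitrary class biases may be added.

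Universal matrices are stump-universal. We prove the upper bound for the stronger notion and the lower bounds for the weaker one.

### A. Universality of Gaussian projections

**Theorem 1 (Sufficient Rounds).** *Fix $\eta>0$ and let $1\le n\le D$. If $T\ge\frac12D(D-n)+\eta D^2$, then Gaussian projections are universal w.h.p.*

**Theorem 2 (Necessary Rounds).** *Fix $\eta>0$ and let $\log k=o(N)$. If $T\le\frac12D(D-n)-\eta D^2$, then w.h.p. Gaussian projections are not stump-universal.*

Informally, the hardest ensembles determine their coefficients to relative precision $N^{-D/2}$. The vector $w$ takes care of $n$ directions. The other $D-n$ directions must be matched by the choice of weak learners, and each round offers $2N$ choices. Equating $(2N)^T$ with $N^{D(D-n)/2}$ gives the threshold.

The proofs use the following reformulation. The $q\times n$ matrix whose row $r$ is column $t$ of $\sqrt n\,(P^{(r)}-P^{(k)})$ equals $CG_t$. Here $G_1,\dots,G_T$ are independent standard Gaussian matrices, and $C=(I+\mathbf 1\mathbf 1^\top)^{1/2}$ has eigenvalues in $[1,\sqrt k]$.

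An *assignment* $\pi$ gives each round a sign and an index $j\le N$. Let $G_\pi$ be the $D\times n$ matrix whose $j$-th block of $q$ rows is $\sum\pm G_t$, summed over the rounds with index $j$. Read $G_\pi w$ as a $q\times N$ matrix. Up to a positive factor, the coefficient matrix of (1) is then
$$C\,(G_\pi w). \tag{2}$$

### B. Universality of arbitrary projections

Counting leaves room for designed projections to beat random ones. The next theorem rules this out.

**Theorem 3 (Optimality of Random Projections).** *Let $k+n=o(N/\log^2N)$. Any stump-universal matrices satisfy $T\ge(\frac12-o(1))D^2$.*

The proof plants the same long message in every small block of coefficients. Each round serves only one block, so the message must be paid for once per block, although it contributes only once to the number of classifiers.

**Corollary 1 (Universal Threshold Functions).** *Let $T_N$ be the least number of variables of a threshold function from which every threshold function of $N$ variables is obtained by substituting literals and constants. Then $T_N=(\frac12+o(1))N^2$, and independent Gaussian weights attain this size.*

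*Proof.* Take $k=2$ and $n=1$. For the upper bound, apply Theorem 1 to the $N+1$ weak learners $x_1,\dots,x_N,1$, and use the weights $P^{(1)}-P^{(2)}$. For the lower bound, represent the given function without ties. Apply Theorem 3 with its weights as $P^{(1)}$, with $P^{(2)}=0$, and with its threshold as a bias. ∎

### C. Discussion

These theorems concern representation, and they do not give an efficient training algorithm. The number $T$ counts rounds, which is the number of columns of the projections. Repeated weak learners can be merged after training. The ensembles in the lower bounds have extremely small margins, so there is no conflict with the experiments in [1]. The bounds do show that, for exact representation with $n$ held fixed, the number of rounds must grow quadratically with the number of classes.

## IV. Conclusion

RandomBoost loses no expressive power by sharing one weight vector among all classes, provided that it runs for enough rounds. We have determined that number to first order. We have also shown that Gaussian projections are optimal when $k+n=o(N/\log^2N)$. Whether designed projections can do better for larger $k$ or $n$ remains open.

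## Appendix A. Proof of Theorem 1

*Proof.* Set
$$\epsilon=D^{-3}(2N+1)^{-D/2},\qquad b_0=\Big\lceil \frac N{\log N}\Big\rceil,\qquad s=\Big\lceil\frac{q\log(1/\epsilon)}{\log b_0}\Big\rceil=\big(\tfrac12+o(1)\big)qD,$$
$$N_1=\Big\lfloor\frac{n-1}q\Big\rfloor,\qquad b=N-N_1,\qquad m_1=\Big\lceil\frac s{\log N}\Big\rceil,\qquad m_2=\Big\lceil\frac T{\log N}\Big\rceil.$$
Let $m$ be a power of two in $[D^{3/4},2D^{3/4})$. Set aside the following disjoint sets of rounds:

- two *supplies*, each consisting of $3N$ *batches* of $m_1$ rounds;
- a *pool* of $(b+b_0)s$ rounds;
- a *final block* of $m_2$ rounds;
- a *reserve* of $3mN$ rounds.

These sets fit. Indeed, $qb\le D-n+q$ gives $bs\le\frac12D(D-n)+o(D^2)$. Also $Nm_1+b_0s+mN=o(D^2)$ and $m_2=o(T)$.

Let $w_0=\mathbf 1/\sqrt n$. Let $X$ be an auxiliary $D\times n$ matrix with independent $\mathcal N(0,3m)$ entries and blocks $X_1,\dots,X_N$. Steps 1–3 show that w.h.p. there are a vector $w$ and an assignment $\pi$ of the non-reserve rounds such that
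$$w\ge0,\qquad\langle w,w_0\rangle=1,\qquad\|(G_\pi+X)w\|_\infty\le4\epsilon. \tag{3}$$

Put $R^2=sqN^{1/4}$. A centered Gaussian vector in $\mathbb R^q$ with covariance at most $sI$ has norm greater than $R$ with probability $e^{-\Omega(N^{1/4})}$.

Since $s$ has order $q^2N$, we have $q^2\le m_1$ and $R^2=o(m_1^{3/2})$. Thus Lemma 1 below applies to a batch and any set $A$ of volume at least $2^{-m_1/2}$ in the ball of radius $3R$. To *hit* $A$ along a unit vector $e$, open fresh batches until one has signs with $\sum\pm G_te\in A$. If $A$ and $e$ do not depend on the unopened batches, each batch succeeds with conditional probability at least $1/2$. Hence w.h.p. one supply suffices to hit $N$ successive sets.

**Step 1: the first $N_1$ blocks.** If $N_1=0$, take $w=w_0$. Otherwise, for each $j\le N_1$, use the first supply to hit, along $w_0$, the cube of side $D^{-4}$ centered at $-X_jw_0$. Give the successful batch the index $j$.

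Let $\Gamma$ be the resulting $qN_1\times n$ matrix with blocks $X_j+\sum\pm G_t$. Then $\|\Gamma w_0\|\le D^{-7/2}$. All choices depended only on products with $w_0$. The restriction of $\Gamma$ to $w_0^\perp$ therefore still has i.i.d. centered Gaussian entries of variance at least one.

Since $qN_1\le n-1$, with probability at least $1-1/D$ each row of this restriction is at distance at least $D^{-2}$ from the span of the others. The restriction then has a right inverse of norm at most $D^{5/2}$. So there is $\delta\perp w_0$ with $\|\delta\|\le1/D$ such that $w=w_0+\delta$ satisfies $\Gamma w=0$. This $w$ is nonnegative, and $1\le\|w\|\le2$.

**Step 2: the other $b$ blocks.** Condition on Step 1, and put $g_t=G_tw/\|w\|$ and $y_j=X_jw/\|w\|$. Outside the first supply, the $g_t$ are independent standard Gaussian vectors. W.h.p. $\|y_j\|\le R$ for all $j>N_1$.

A *path* is a sequence $(I_1,\dots,I_b)$ of disjoint signed $s$-element subsets of the pool. Write $S(I)$ for the signed sum of the $g_t$ over $I$. Tile $\mathbb R^q$ by cubes of side $\epsilon$. For a proper prefix of a path, let $\kappa$ be the probability that two independent uniform choices of the next subset have their sums in the same cube.

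There are at least $\binom{b_0s}{s}\ge b_0^s\ge\epsilon^{-q}$ choices of the next subset. The sums of two distinct choices differ by a Gaussian vector with covariance at least $I$. They therefore share a cube with probability at most $\epsilon^q$. Hence $\mathbb E\kappa\le2\epsilon^q$.

Call a path *regular* if all its proper prefixes have $\kappa\le N^2\epsilon^q$ and all its sums have norm at most $R$. Each fixed path is regular with probability $1-o(1)$. So w.h.p. at least half of all paths are regular. Fix such a pool.

Call a prefix of length $i$ *viable* if at least a fraction $\frac12-\frac i{4N}$ of its completions are regular. The empty prefix is viable. A viable proper prefix has $\kappa\le N^2\epsilon^q$. By averaging, at least a fraction $1/(4N)$ of its one-step extensions are viable, and their sums have norm at most $R$. By Cauchy–Schwarz, these sums meet at least $(4N)^{-2}/\kappa$ cubes. The union $Q$ of those cubes thus has volume at least $1/(16N^4)$.

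Now treat $j=N_1+1,\dots,N$ in turn, maintaining a viable prefix. Use the second supply to hit $-y_j-Q$ along $w/\|w\|$, and let $z$ be the successful signed sum. Some viable extension $I$ satisfies $\|y_j+z+S(I)\|_\infty\le\epsilon$. Give $I$ and the successful batch the index $j$, and append $I$ to the prefix.

**Step 3: unused rounds.** Give index $1$ to all unassigned rounds outside the final block and the reserve. Averaging over signs shows that they have a signed sum $z$ with
$$\|z\|^2\le\sum_t\|g_t\|^2\le2\sum_t\|G_tw_0\|^2+2D^{-2}\sum_t\|G_t\|^2\le8qT,$$
where the last inequality holds w.h.p. Since $T\ge\eta D^2$, we have
$$q^2\le m_2,\qquad qT=o(m_2^{3/2}),\qquad q\log(1/\epsilon)=o(m_2).$$
By Lemma 1, w.h.p. the final block has a signed sum within $\epsilon$ of $-z$ in every coordinate. Give it index $1$ too. This proves (3).

**Step 4: all targets at once.** Given the non-reserve rounds, let $B$ be the set of matrices $X$ for which (3) has no solution. By Markov's inequality, w.h.p. $B$ has measure $o(1)$ under the law of $X$.

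Split the reserve into $3m$ groups of $N$ rounds, and give the rounds of each group the indices $1,\dots,N$. Each group then contributes a standard Gaussian $D\times n$ matrix $Z^i_c$, with $i\le3$ and $c\le m$, whose sign we may choose. Let $(\mathsf H_{ac})$ be a Hadamard matrix of order $m$. The matrices $X^i_a=\sum_c\mathsf H_{ac}Z^i_c$ are independent and have i.i.d. $\mathcal N(0,m)$ entries. The reserve can contribute any sum $X^1_{a_1}+X^2_{a_2}+X^3_{a_3}$.

The unit ball of $\mathbb R^D$ has an $\epsilon$-net of size at most $(3/\epsilon)^D\le e^{m^3}$. Apply Lemma 2 below to the matrices $-vw_0^\top$, with $v$ in this net. W.h.p., for every such $v$, the reserve can contribute a matrix $X$ with $X-vw_0^\top\notin B$. Recall that $\langle w,w_0\rangle=1$ in (3). It follows that, for every $v$ in the unit ball, there are $w\ge0$ and an assignment $\pi$ of all rounds with
$$\|G_\pi w-v\|\le5\sqrt D\,\epsilon. \tag{4}$$

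**Step 5: exactness.** Let $f$ be any ensemble. The inequalities
$$\langle W_{f(x)}-W_r,H(x)\rangle\ge1\qquad(x\in\mathcal X,\ r\ne f(x))$$
form a finite feasible system. Its rows are integer vectors of squared norm at most $2N$. Cramer's rule on a minimal face and Hadamard's inequality give a solution with $\|W\|\le Q_0:=\sqrt D\,(2N+1)^{D/2}$.

Apply (4) to $v=C^{-1}W/Q_0$. The score differences of (2) differ from those of $W/Q_0$ by at most
$$\sqrt{2N}\cdot5\sqrt{kD}\,\epsilon\le10D\epsilon<1/Q_0.$$
Hence $F=f$. ∎

The proof relied on two lemmas.

**Lemma 1.** *Let $m\to\infty$, $q^2\le m$ and $R^2=o(m^{3/2})$. Let $A\subset\mathbb R^q$ be a Borel set of volume at least $2^{-m/2}$ in the ball of radius $R$ about the origin. With probability $1-o(1)$, uniformly in $A$, some signed sum of $m$ independent standard Gaussian vectors lies in $A$.*

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,mI)$ and put $\psi=\mathbf 1_A/(\varphi\operatorname{vol}A)$. Let $Z$ be the average of $\psi$ over the $2^m$ signed sums. Then $\mathbb EZ=1$, so it suffices to show that $\mathbb EZ^2\le1+o(1)$.

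Classify pairs of sign vectors by their normalized inner product $\rho$. By Cauchy–Schwarz, the pairs with $\rho=\pm1$ contribute at most
$$2^{1-m}\int\psi^2\varphi\le2^{1-m/2}(2\pi m)^{q/2}e^{R^2/(2m)}=o(1).$$
For any other pair, the joint density of the two sums divided by $\varphi(x)\varphi(y)$ is
$$(1-\rho^2)^{-q/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2(\|x\|^2+\|y\|^2)}{2m(1-\rho^2)}.$$
Here $\rho^2\le1-1/m$, so convexity gives $-\log(1-\rho^2)\le2\rho^2\log m$. On $A\times A$ the ratio is therefore at most
$$\exp\big(q\rho^2\log m+|\rho|R^2/m\big)\le\exp\big(\alpha(1+m\rho^2)\big)$$
for some $\alpha=o(1)$. For a uniform pair, $\sqrt m\,\rho$ is subgaussian with parameter one. The average of the last bound is thus at most $e^\alpha(1-2\alpha)^{-1/2}=1+o(1)$. ∎

**Lemma 2.** *Let $m\to\infty$ and $0<\beta\to0$. In a Euclidean space of any dimension, let $B$ be a Borel set of $\mathcal N(0,3mI)$-measure at most $\beta$. Let $\mathcal V$ be a set of at most $e^{m^3}$ points in the unit ball. Let $X^i_a$, for $i\le3$ and $a\le m$, be independent with law $\mathcal N(0,mI)$. With probability $1-o(1)$, for every $v\in\mathcal V$ some point $v+X^1_{a_1}+X^2_{a_2}+X^3_{a_3}$ lies outside $B$.*

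*Proof.* Write $\gamma_i=\mathcal N(0,imI)$, $B_3=B$ and $\beta_3=\beta$. For $i=3,2,1$, put $p_i(y)=\gamma_1(B_i-y)$ and $\beta_{i-1}=\beta_i^{m/25}$, and define
$$B_{i-1}=\big\{y:\ p_i(y)\le2\beta_i^{1/4}\ \text{ and }\ \#\{a:y+X^i_a\in B_i\}>m/5\big\}.$$
The set $B_i$ depends only on the $X^l_a$ with $l>i$. So for each fixed $y$ and small $\beta$,
$$\Pr(y\in B_{i-1})\le2^m\big(2\beta_i^{1/4}\big)^{m/5}\le\beta_{i-1}.$$
Thus $\mathbb E\gamma_i(B_i)\le\beta_i$ for all $i$. Since $\beta_0=\beta^{(m/25)^3}$, w.h.p. $B_0\cap\mathcal V=\emptyset$.

Call $X^1_{a_1}+\dots+X^i_{a_i}$ a sum of level $i$. A sum $y$ of level $i-1$ is independent of $B_i$, so $\mathbb Ep_i(y)\le\beta_i$. Hence w.h.p. all but a fraction $o(1)$ of these sums have $p_i(y)\le\beta_i^{1/2}$. For such $y$ and all $\|v\|\le1$, Cauchy–Schwarz applied to the Gaussian density ratio gives
$$p_i(y+v)\le e^{1/(2m)}p_i(y)^{1/2}\le2\beta_i^{1/4}.$$
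Then either $y+v\in B_{i-1}$, or at most a fifth of the points $y+v+X^i_a$ lie in $B_i$.

Let $F_i(v)$ be the fraction of sums $y$ of level $i$ with $y+v\in B_i$. We have shown that $F_i(v)\le F_{i-1}(v)+\frac15+o(1)$, uniformly in $v$, and that $F_0=0$ on $\mathcal V$. Therefore $F_3(v)<1$ on $\mathcal V$. ∎

## Appendix B. Proof of Theorem 2

A coefficient matrix *represents* a classifier on $\{\pm1\}^N$ if it computes that classifier for some choice of class biases. Both lower bounds use the following lemma, which is proved in Appendix D.

**Lemma 3 (Planting).** *Let $M=(1-o(1))N$ be an integer. There are an integer $K\ge N^{(1/2-o(1))D}$, a number $\Delta\le N^{o(D)}$ and a matrix $U\in[-K,K]^{q\times M}$ with the following property. Let $L$ divide $M$, and let $Y\in\{0,\dots,2K\}^{q\times L}$ have at most $\nu$ nonzero entries. Suppose that*
$$M+c_0\big((L+\nu)\log^2N+\log k\big)\le N, \tag{5}$$
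*where $c_0$ is an absolute constant. Then there is an ensemble $f_Y$ of $x_1,\dots,x_N$ such that the first $M$ columns $W$ of any matrix representing $f_Y$ satisfy*
$$\operatorname{dist}\big(U+[Y,Y,\dots,Y],\ \mathbb RW\big)\le\Delta. \tag{6}$$

*Proof of Theorem 2.* Take $L=\nu=1$ and the largest $M$ allowed by (5). Let $Y$ have a single nonzero entry, equal to $2K$. Every column of $U'=U+[Y,\dots,Y]$ has norm at least $K>\Delta$.

Fix one of the $(2N+2)^T$ sequences of stumps. By (6), it can express $f_Y$ only if it uses each of $x_1,\dots,x_M$. In that case (2) shows that the first $M$ columns of the coefficient matrix have the form $\Phi\Gamma w$. Here $\Gamma$ is a standard Gaussian $d\times n$ matrix with $d=qM$, and $\Phi$ is deterministic with singular values in $[1,\sqrt{kT}]$. The hypothesis forces $D-n\ge2\eta D$, so $d>n$.

By (6), the unit vector in the direction of $\Phi^{-1}U'$ must be within distance
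$$\theta=\Delta\sqrt{kT}/K\le N^{-(1/2-o(1))D}$$
of the range of $\Gamma$. This range is a uniformly random $n$-dimensional subspace. By rotation invariance, the probability of this event is at most the fraction of the unit ball within distance $\theta$ of a fixed such subspace. That region has volume at most $2^d\theta^{d-n}$, and the ball has volume at least $(2/\sqrt d)^d$.

Since $d=D-o(D)$, the probability that some sequence of stumps expresses $f_Y$ is at most
$$(2N+2)^T\,d^{d/2}\,\theta^{d-n}\le N^{\,T-D(D-n)/2+o(D^2)}=o(1).\qquad∎$$

## Appendix C. Proof of Theorem 3

*Proof.* Put $L=\lceil\sqrt{nN}/(q\log N)\rceil$ and $d=qL$. Then $n=o(d)$ and $d=o(N/\log^2N)$. Let $M$ be the largest multiple of $L$ satisfying (5) with $\nu=d$, so that $M=(1-o(1))N$. Divide the first $M$ coordinates into consecutive blocks of length $L$.

For each of the $K^d$ matrices $Y\in\{1,\dots,K\}^{q\times L}$, choose stumps, weights and biases expressing $f_Y$. Some block is used by at most $S=LT/M$ rounds. Record this block, those rounds and their stumps. The number of possible records is at most
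$$N\sum_{i\le S}\binom Ti(2L)^i\le N\Big(\frac{eT}S\Big)^S(2L)^S=N(2eM)^S.$$

Given a record, the coefficients in its block are a fixed linear function of $w$. They therefore lie in a fixed $n$-dimensional subspace of $\mathbb R^d$. By (6), every $Y$ with this record is within distance $\Delta$ of a fixed translate of that subspace.

The unit cubes centered at these $Y$ have disjoint interiors. They lie in a rotated box with $n$ sides of length $K\sqrt d$ and $d-n$ sides of length $2\Delta+\sqrt d$. Since $n=o(d)$ and $2\Delta+\sqrt d\le K^{o(1)}$, at most $K^{o(d)}$ matrices $Y$ share a record.

It follows that $N(2eM)^S\ge K^{(1-o(1))d}$. Hence
$$T=\frac{SM}L\ge(1-o(1))\frac{qM\log K}{\log(2eM)}\ge\big(\tfrac12-o(1)\big)D^2.\qquad∎$$

## Appendix D. Proof of Lemma 3

Matrices with $q$ rows are always understood to have a zero $k$-th row. A *comparison* on $\mathbb R^{q\times N'}$ is a linear form $V\mapsto\langle V_r-V_{r'},x\rangle$ with $r\ne r'$ and $x\in\{\pm1\}^{N'}$. A nonzero matrix $V$ is *rigid* if the comparisons vanishing at $V$ have common kernel $\mathbb RV$. We embed $U+[Y,\dots,Y]$ in a rigid integer matrix and then apply Lemma 4 below.

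**Step 1: a long kernel vector.** Alon and Vũ [14] proved that the largest absolute value of an entry of the inverse of an invertible $0/1$ matrix of order $p$ is $p^{(1/2+o(1))p}$. Take an extremal matrix $B$ of order $M-1$, with the largest entry in column $i$ of $B^{-1}$.

Let $u'=cB^{-1}e_i$ be a primitive integer vector. Then $c=(Bu')_i$ is a nonzero integer. So the primitive vector $u=(u',-\langle\mathbf 1,u'\rangle)$ satisfies
$$K_0:=\|u\|_\infty\ge M^{(1/2-o(1))M}.$$
It spans the kernel of the $(M-1)\times M$ sign matrix $A$ whose rows are $\mathbf 1$ and $\mathbf 1-2(B_j,0)$ for $j\ne i$. Define
$$K=K_0^q,\qquad U_r=K_0^{r-1}u\quad(r\le q),\qquad\Delta=6D(2N)^{D/2}/K.$$
These satisfy the stated bounds.

Every integer $0\le d\le2K_0$ equals $\langle u,a\rangle$ for some $a\in\mathbb Z^M$ with $\|a\|_\infty\le M$. Indeed, an integer solution exists because $u$ is primitive. Subtracting integer multiples of the rows of $A$ brings it to the form $du/\|u\|^2+\sum_j\theta_jA_j$ with $|\theta_j|\le\frac12$. Its entries then have absolute value at most $2+(M-1)/2\le M$.

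**Step 2: a linear system.** Introduce unknown matrices $\hat U\in\mathbb R^{q\times M}$ and $Z\in\mathbb R^{q\times p}$. We call the columns of $Z$ *registers* and create them as needed. Every equation will have the form
$$\langle\hat U_r-\hat U_{r'},x\rangle+\langle Z_r-Z_{r'},c\rangle=0,\qquad x\in\{\pm1\}^M\cup\{0\},\quad c\in\mathbb Z^p,\quad\|c\|_\infty\le M. \tag{7}$$
Taking $r'=k$ gives an equation within one row. We begin with $A\hat U_r=0$ for each $r\le q$. These equations force $\hat U_r=\lambda_ru$ for some scalars $\lambda_r$.

*Loading.* Given integers $d_1,\dots,d_q\in[0,2K_0]$, we can force a register $E$ to satisfy $E_r=\lambda_rd_r$ for all $r$, using $O(\log M)$ new registers. For row $r$, take $a$ from Step 1 with $\langle u,a\rangle=d_r$. Binary expansion gives
$$2a=\sum_{0\le i\le\log_2M}2^i(x_i+x_i'),\qquad x_i,x_i'\in\{\pm1\}^M.$$
In that row, equate one register to each of $\langle\hat U_r,x_i\rangle$ and $\langle\hat U_r,x_i'\rangle$. Then equate $2E_r$ to the corresponding combination of these registers.

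*Linking.* Load one register with $d_r=K_0$ for odd $r$ and $d_r=1$ for even $r$. Equate its rows $r$ and $r+1$ for odd $r<q$. Do the same with a second register and the parities exchanged. This forces $\lambda_r=\lambda K_0^{r-1}$ for a single scalar $\lambda$.

*Writing $Y$.* Expand a nonzero entry of $Y$ as $y=\sum_rd_rK_0^{r-1}$ with $0\le d_r\le2K_0$, and load these digits into a register $E$. Add registers $F^0,F^1$, with superscripts read modulo two, and impose
$$F^0_1=0,\qquad F^r_r=F^{r-1}_r+E_r\quad(r\le q),\qquad F^r_{r+1}=F^r_r\quad(r<q).$$
Then $F^q_q=\lambda y$. A further register $J$, with $J_1=\dots=J_q=F^q_q$, makes this value available in every row. Do this for each nonzero entry of $Y$. Finally, force $L$ more registers to form the matrix $Z^Y=\lambda Y$, by equating each entry to zero or to the appropriate $J_r$.

We have used $p=O((L+\nu)\log N)$ registers, and $\lambda$ determines every unknown. Now take $\hat U+[Z^Y,\dots,Z^Y]$ as the unknown in place of $\hat U$. The equations with $x\ne0$ did not involve $Z^Y$. They acquire coefficients of absolute value at most $M/L$ on it, so they keep the form (7).

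The solutions of the resulting system are exactly the multiples of one integer solution $(\hat U,Z)$. In that solution $\hat U=U+[Y,\dots,Y]$, and the linking registers contain the entries $1$ and $K$.

**Step 3: a rigid matrix.** Let $\Psi(\hat U,Z)$ be the matrix made of

- the $M$ columns of $2\hat U$;
- two *balancing* columns, each equal to $-\hat U\mathbf 1$;
- for each register $l$ and each $0\le i\le\log_2M$, a *quadruple* $(i,l)$ of four columns equal to $2^i$ times that register.

Let $V$ be its value at the integer solution. Then $\|V\|\ge K$, and $V$ has $N'=M+O((L+\nu)\log^2N)$ columns. To prove that $V$ is rigid, let $V'$ be annihilated by every comparison that annihilates $V$.

Let $\xi$ be a sign vector that equals $1$ on the first $M+2$ columns and sums to zero on each quadruple. Then $V\xi=0$, so $V'\xi=0$. Permuting the signs within a quadruple shows that its four columns agree in $V'$. Changing the sums on quadruples $(i,l)$ and $(i+1,l)$ to $4$ and $-2$ shows that the second is twice the first. Hence $V'$ agrees with some $\Psi(\hat U',Z')$ outside the balancing columns. Since $V'\xi=0$, those two columns sum to $-2\hat U'\mathbf 1$.

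Now take an equation (7) of the system. Choose signs on quadruple $(i,l)$ that sum to $2\operatorname{sign}(c_l)$ times the $i$-th binary digit of $|c_l|$. On the first $M+2$ columns use all ones if $x=0$, and use each of $(x,1,-1)$ and $(x,-1,1)$ otherwise. The resulting comparisons vanish at $V$, hence at $V'$. Averaging them shows that $(\hat U',Z')$ satisfies the equation. Subtracting them, for the equations that came from $A$, shows that the balancing columns agree in every row. Thus $V'\in\mathbb RV$.

Finally, $V$ has an entry $1$. Flipping the corresponding sign of $\xi$ gives a comparison with value $\pm2$ at $V$. Apply Lemma 4, restrict to the first $M$ columns, and divide by two. This gives (6). ∎

**Lemma 4.** *Let $V\in\mathbb Z^{q\times N'}$ be rigid, with $N'\ge3$, and suppose that some comparison has value $\pm2$ at $V$. Put $\ell=\lceil11\log k\rceil$ and assume that $N'+6+2\ell\le N$. Then there is an ensemble $f$ of $x_1,\dots,x_N$ such that the first $N'$ columns $W$ of any matrix representing $f$ satisfy*
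$$\operatorname{dist}(V,\mathbb RW)\le12D(2N)^{D/2}/\|V\|.$$

*Proof.* **Forcing inequalities.** Given $V^*\in\mathbb R^{q\times N'}$ and $t\in\mathbb R^k$, we first construct an ensemble $f$ with the following property. For each $W$ as in the statement there is $\tau\in\mathbb R^k$ such that
$$\langle V^*_r-V^*_{r'},x\rangle+c(t_r-t_{r'})>0\ \Longrightarrow\ \langle W_r-W_{r'},x\rangle+c(\tau_r-\tau_{r'})>0 \tag{8}$$
for all $r,r'$, all $x\in\{\pm1\}^{N'}\cup\{0\}$ and all $c\in\{0,\pm1,\pm2\}$.

Choose words $z_1,\dots,z_k\in\{\pm1\}^\ell$ such that, for all distinct $r,r',r''$, there is a position where $z_r$ and $z_{r'}$ agree and $z_{r''}$ differs. This is a separating system in the sense of [19]. Random words work with positive probability, because $k^3(3/4)^\ell<1$.

Let $\bar V$ be $V^*$ followed by two columns $-\frac12V^*\mathbf 1$ and four columns $t/2$. On the input $(\xi,z,z')$, give class $r$ the score
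$$\langle\bar V_r,\xi\rangle+\Omega\langle z_r,z+z'\rangle,$$
where $\Omega$ is large. Any remaining coordinates get coefficient zero. Remove all ties by a perturbation small enough to preserve the strict inequalities. This defines $f$.

When $(z,z')=(z_r,z_{r'})$, the second term is largest, and equal, exactly for the classes $r$ and $r'$. So if $\langle\bar V_r-\bar V_{r'},\xi\rangle>0$, then
$$f(\xi,z_r,z_{r'})=r,\qquad f(-\xi,z_r,z_{r'})=r'.$$
Let $\bar W$ be the first $N'+6$ columns of a representing matrix. Subtracting the two resulting score inequalities cancels the biases and all other coordinates. It gives $\langle\bar W_r-\bar W_{r'},\xi\rangle>0$.

Now average over those $\xi$ whose last four entries sum to $2c$ and whose other entries are $(x,\pm(1,-1))$ if $x\ne0$, or $\pm\mathbf 1$ if $x=0$. For each such $\xi$, the value $\langle\bar V_r-\bar V_{r'},\xi\rangle$ equals the first expression in (8). This proves (8), with $\tau$ equal to half the sum of the last four columns of $\bar W$.

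**An ill-conditioned system.** Put $D'=qN'$ and $\Lambda=(2N)^{D/2}$. Take $D'-1$ independent comparisons vanishing at $V$, together with one that has value $\pm2$. They are the rows of an invertible integer matrix $\mathcal A$ with $\|\mathcal AV\|=2$. Each row has squared norm at most $2N$.

Let $\sigma_1\le\sigma_2\le\cdots$ be the singular values of $\mathcal A$. The AM–GM inequality gives
$$\prod_{i\ge3}\sigma_i\le\Big(\frac{2ND'}{D'-2}\Big)^{(D'-2)/2}\le\Lambda.$$
Together with $\|\mathcal AV\|=2$ and $|\det\mathcal A|\ge1$, this yields
$$\sigma_1\le2/\|V\|,\qquad1/\sigma_2\le\sigma_1\Lambda. \tag{9}$$
Let $v$ and $a$ be unit singular vectors with $\mathcal Av=\sigma_1a$. After changing the signs of some rows we may assume that $a\ge0$. Choose $i_0$ with $a_{i_0}\ge D^{-1/2}$.

**Combining the two.** Let row $i$ of $\mathcal A$ be the comparison given by $(r_i,r_i',x_i)$. Choose distinct numbers $t_1,\dots,t_k$ with $t_{r_{i_0}}$ largest and $t_{r'_{i_0}}$ smallest. Replacing $(r_i,r_i',x_i)$ by $(r_i',r_i,-x_i)$ does not change the row, so we may assume that $t_{r_i}>t_{r_i'}$ for all $i$. Define $V^*$ by $(\mathcal AV^*)_i=\frac32(t_{r_i}-t_{r_i'})$, and let $f$ be the ensemble constructed from $V^*$ and $t$.

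Given $W$, put $y=\mathcal AW$. By (8) with $x=0$, the entries of $\tau$ are ordered like those of $t$. By (8) with $(x,c)=(x_i,-1)$ and $(x,c)=(-x_i,2)$,
$$0<\tau_{r_i}-\tau_{r_i'}<y_i<2(\tau_{r_i}-\tau_{r_i'}).$$
Hence $0<y_i<2y_{i_0}$ for all $i$, and so $\|y\|\le2D\langle a,y\rangle$.

We have $\operatorname{dist}(W,\mathbb Rv)\le\|y\|/\sigma_2$ and $\|W\|\ge\langle a,y\rangle/\sigma_1$. Likewise $\operatorname{dist}(V,\mathbb Rv)\le2/\sigma_2$. By (9),
$$\sin\angle(W,v)\le\frac{2D\sigma_1}{\sigma_2}\le\frac{8D\Lambda}{\|V\|^2},\qquad\sin\angle(V,v)\le\frac{4\Lambda}{\|V\|^2}.$$
The sine of the angle between lines satisfies the triangle inequality. Therefore
$$\operatorname{dist}(V,\mathbb RW)=\|V\|\sin\angle(V,W)\le12D\Lambda/\|V\|.\qquad∎$$
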